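# A Short Proof of the Critical-Speed Theorem for a Sensor-Attacker Team and a Passive Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor must keep a faster target within range until a still faster attacker reaches it. All three agents have simple motion, and the target starts within range and holds its course. Surve, Bopardikar, Von Moll, Weintraub and Casbeer showed that a critical target speed separates capture from escape, and gave three explicit bounds on it. We prove these results using only convexity and the triangle inequality. The critical speed is the infimum of distance over time among the places and times that neither team member can cover. The lower bound follows by adding two inequalities, and both upper bounds follow from one test point. We treat ties as a separate outcome, and we correct a sign and two exceptional cases in the original bounds. The proof holds in every dimension $n\ge2$. The same speed is critical for a maneuvering target of constant speed, provided the team observes its velocity without delay.

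## I. Introduction

Picture an interceptor that cannot see its quarry and is guided by a slow spotter aircraft. Sooner or later the quarry will pull out of the spotter's range. Does the interceptor arrive first? How fast must the quarry be to ensure that it does not? Surve et al. [1] posed these questions as a game of kind and answered them with a critical target speed and explicit bounds on it. This paper gives a simpler proof of their answer.

### A. Related Work

The only proof we know is the one in [1]. It derives the sensor's heading from Pontryagin's principle, solves for the escape time, and differentiates with respect to the target's heading. It then compares the resulting Cartesian oval with an Apollonius circle. Both curves move with the target's speed, and the critical speed is located at their first tangency. The sharpest bound requires a further calculation with radicals.

Dominance arguments with Apollonius circles go back to Isaacs [2]. Garcia et al. [3] used tangency to find a critical speed in a target-attacker-defender game. Weintraub et al. [4], [5] found the optimal straight course of a slow observer by optimal control.

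The closest work in method is that of Rubio and Ruiz [6], who study escape from two slow sensors. They enlarge each sensing disc by the distance its carrier can travel, and express the escape time through the distance to the exterior of the enlarged discs. Our safe pairs are the analogous construction for a sensor and an attacker. The early-arrival step in our Theorem 1 also appears in their Proposition 1.

Our extension to maneuvering targets uses parallel pursuit and resolving functions [7], [8]. We recall a sequel to [1] on targets that change heading at fixed intervals [9], which we could not consult, so we claim no priority for that extension. None of our proofs relies on a cited result.

### B. Contributions

Throughout, the target starts within range and away from the attacker, and its speed lies strictly between those of the sensor and the attacker.

1. **A formula in place of tangency.** We express the critical speed for a passive target as an infimum over a set that does not depend on the target's speed. No moving curves need to be computed or compared.
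2. **The bounds from the triangle inequality.** The formula yields the three bounds of [1] and the sharpness of the lower one. This proves all the main results of [1], namely its Lemma 2 and Theorems 2–5, with the necessary corrections listed in Remark 2.
3. **Two by-products.** The proof does not depend on the dimension. It also extends to maneuvering targets of constant speed whose current velocity is observed.

**Organization of this paper:** Section II sets up the game, and Section III treats the two strategies. Section IV proves the main results, Section V works out two examples, and Section VI concludes.

## II. Problem Formulation

A sensor $S$, an attacker $A$ and a target $T$ move in $\mathbb R^n$, $n\ge 2$, at speeds $v^S$, $v^A$ and $v^T$. Each controls its heading. The setting of [1] is $n=2$. The sensing radius is $R$. Except in Corollary 1, the target is *passive*:
$$T_t=T_0+tw,\qquad \|w\|=v^T,$$
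where $w$ is chosen at time $0$.

**Notation:** Superscripts name agents and subscripts give the time, so $d^{ST}_t=\|T_t-S_t\|$ and $d^{AT}_t=\|T_t-A_t\|$. We abbreviate
$$d=d_0^{AT},\qquad \delta=R-d_0^{ST},\qquad D=\delta/d .$$
Let $e$ be the unit vector from $S_0$ toward $T_0$, chosen arbitrarily if these points coincide. Let $\phi\in[0,\pi]$ be the angle between $e$ and $T_0-A_0$. In terms of the line-of-sight angles of [1], $\cos\phi=\cos(\theta_0^{AT}-\theta_0^{ST})$.

Play stops when $d^{AT}_t=0$ or $d^{ST}_t=R$ first holds. There are three outcomes.

- **Capture:** only $d^{AT}_t=0$ holds.
- **Escape:** only $d^{ST}_t=R$ holds.
- **Tie:** both hold, so interception occurs exactly on the edge of the sensing disc.

**Assumption 1 (Information Pattern).** The target knows the initial positions and the team's strategies. The team knows the target's current position and velocity until play stops.

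**Assumption 2 (Speeds and Initial Distances).** We have $0\le v^S<v^T<v^A$, $d>0$ and $\delta>0$.

## III. Agent Strategies and Their Properties

Fix the target's velocity. For all $t\ge0$, define
$$f(t)=\|T_t-S_0\|-R-v^St,\qquad g(t)=\|T_t-A_0\|-v^At. \tag{1}$$
These measure how far the target is beyond the reach of the sensor and of the attacker.

### A. Strategy for $S$

**Lemma 1 (Strategy for $S$).** *There is a time $t^S>0$ such that $f(t)$ has the sign of $t-t^S$. Every sensor motion has $d^{ST}_{t^S}\ge R$. If the sensor heads straight toward $T_{t^S}$, then $d^{ST}_t$ first equals $R$ at time $t^S$.*

*Proof of Lemma 1.* The function $f$ is convex, $f(0)=-\delta<0$, and $f(t)\to\infty$ because $v^T>v^S$. Hence $f$ has a single zero $t^S$, is negative before it, and is positive after it.

By time $t^S$ the sensor has moved at most $v^St^S$, so $d^{ST}_{t^S}\ge R$, with equality on the straight course. On that course $d^{ST}_t$ is convex in $t$ and starts below $R$. It therefore stays below $R$ on $[0,t^S)$. ∎

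**Definition 1 (Sensable Region).** The set $\mathcal S_0$ is the union, over all target headings, of the segments from $T_0$ to $T_{t^S}$.

### B. Strategy for $A$

**Lemma 2 (Strategy for $A$).** *There is a time $t^A$ with $0<t^A\le d/(v^A-v^T)$ such that $g(t)$ has the sign of $t^A-t$. No attacker motion meets the target before $t^A$. Heading straight toward $T_{t^A}$ meets it at time $t^A$.*

*Proof of Lemma 2.* The continuous function $g$ starts at $d>0$ and decreases at rate at least $v^A-v^T$. While $g(t)>0$, the point $T_t$ is too far away for the attacker to reach by time $t$. When $g(t)=0$, the straight course reaches it exactly at time $t$. ∎

**Definition 2 (Apollonius Circle).** The set $\mathcal A_0$ consists of the points $P$ with $\|P-T_0\|/v^T=\|P-A_0\|/v^A$.

For $n=2$, these two straight courses are the strategies $\gamma^{S\star}$ and $\gamma^{A\star}$ of [1, Eqs. (2) and (45)]. From now on the team uses them against a passive target. We never need formulas for $t^S$ or $t^A$.

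## IV. Main Results

Assumptions 1 and 2 hold throughout this section. The outcome for a single heading is decided by comparing two times.

**Lemma 3 (Capture Condition).** *A heading leads to capture if $t^A<t^S$, and to a tie if $t^A=t^S$. If $t^A>t^S$, it leads to escape whatever the team does. In particular, no heading escapes if and only if $\mathcal A_0\subset\mathcal S_0$.*

*Proof of Lemma 3.* The three outcomes follow from Lemmas 1 and 2. The ray of a given heading meets $\mathcal A_0$ only at $T_{t^A}$, and this point lies in $\mathcal S_0$ exactly when $t^A\le t^S$. ∎

The next definition lets us treat all headings and all target speeds at once.

**Definition 3 (Safe Pair).** A point $P$ and a time $t>0$ form a *safe pair* if
$$\|P-S_0\|\ge R+v^St\qquad\text{and}\qquad \|P-A_0\|\ge v^At. \tag{2}$$

Safe pairs exist, since $P$ can be taken far away. Condition (2) does not involve the target.

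**Theorem 1 (Critical Target Speed).** *Under Assumptions 1 and 2, let*
$$v^{T\star}=\inf\left\{\frac{\|P-T_0\|}{t}\;:\;(P,t)\text{ is safe}\right\}. \tag{3}$$
*For a passive target, the following hold.*

1. *If $v^T>v^{T\star}$, some heading escapes, whatever the team does.*
2. *If $v^T\le v^{T\star}$, every heading ends in capture or a tie. If $v^T<v^{T\star}$, every heading ends in capture.*

*Proof of Theorem 1.* Suppose $v^T>v^{T\star}$, and choose a safe pair with $\|P-T_0\|<v^Tt$. A target heading toward $P$ arrives there at a time $s<t$. By (2), $f(s)\ge0$ and $g(s)>0$. Thus $t^S\le s<t^A$, and the target escapes.

Conversely, suppose some heading has $t^S\le t^A$. Then $(T_t,t)$ is safe for every $t\in[t^S,t^A]$, so $v^{T\star}\le v^T$. If $t^S<t^A$, take $t$ strictly between them. Both inequalities in (2) are then strict, so $(T_t,t+\varepsilon)$ is safe for small $\varepsilon>0$. Hence
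$$v^{T\star}\le \frac{v^Tt}{t+\varepsilon}<v^T .$$
A tie therefore requires $v^T\ge v^{T\star}$, and an escape requires $v^T>v^{T\star}$. ∎

We now turn to the explicit bounds. The two that do not depend on the orientation are
$$\underline v^T=\frac{\delta v^A+d\,v^S}{d+\delta},\qquad \overline v^T=\frac{\delta v^A+d\,v^S}{d-\delta}, \tag{4}$$
where we set $\overline v^T=\infty$ if $d\le\delta$. The third, $\overline v^{T\star}$, is the larger root of
$$q(v)=(v-v^S)^2+2Dv(v-v^S)\cos\phi+D^2\big(v^2-(v^A)^2\big). \tag{5}$$
Written as $av^2+bv+c$, this polynomial has coefficients
$$a=1+2D\cos\phi+D^2,\qquad b=-2v^S(1+D\cos\phi),\qquad c=(v^S)^2-D^2(v^A)^2 .$$
Since $q(v^S)<0$, the larger root exists and exceeds $v^S$ whenever $a>0$. The only other case is $D=1$, $\phi=\pi$. There $q$ is a negative constant, and we set $\overline v^{T\star}=\infty$.

**Theorem 2 (Winning Conditions).** *Under Assumptions 1 and 2, and with the conventions above,*
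$$\underline v^T\le v^{T\star}\le\overline v^{T\star}\le\overline v^T. \tag{6}$$
*The last inequality is strict if $\phi\ne\pi$. If $\phi=0$, then $\underline v^T=v^{T\star}=\overline v^{T\star}$, and at this speed the heading $e$ gives a tie.*

**Remark 1 (The Results of [1]).** Lemma 3 is [1, Lemma 2]. Theorem 1 together with (6) gives [1, Theorem 4]. It also gives capture below $\underline v^T$, escape above $\overline v^T$, and escape above $\overline v^{T\star}$, which are [1, Theorems 2, 3 and 5]. The converse part of [1, Theorem 2] is the case $\phi=0$, which can be arranged without changing $d$ or $\delta$.

**Remark 2 (Necessary Corrections).** Our statements differ from the printed ones in four places.

- The termination rules of [1] assign a tie to neither side. Its Lemma 2 and Theorem 4 count a tie as capture. Its Theorem 2, at $v^T=\underline v^T$ with the distances fixed, counts a tie as escape. Keeping ties separate yields each statement under its own convention.
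- The formula for $\overline v^T$ needs $d>\delta$, since otherwise it is negative or undefined. The admissibility condition $2D<1-v^S/v^A$ in [1, Remark 2] already implies this.
- In [1, Theorem 5], $\cos\phi$ has the opposite sign in $a$ and $b$. That version is false (Section V-B). The numerical values in [1] agree with (5) (Section V-A).
- The strict inequality $\overline v^{T\star}<\overline v^T$ can fail when $\phi=\pi$ (Section V-B).

*Proof of Theorem 2.* Let $(P,t)$ be safe, and put $r=\|P-T_0\|$. By (2) and the triangle inequality,
$$r\ge v^St+\delta,\qquad r\ge v^At-d. \tag{7}$$
Multiply the first inequality by $d$ and the second by $\delta$, and add. This gives $(d+\delta)r\ge(d\,v^S+\delta v^A)t$, so $v^{T\star}\ge\underline v^T$.

For the upper bounds we may assume that $v=\overline v^{T\star}$ is finite, since otherwise both bounds are infinite. Take
$$t=\frac{\delta}{v-v^S},\qquad r=vt=v^St+\delta,\qquad P=T_0+re .$$
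Then $\|P-S_0\|=d_0^{ST}+r=R+v^St$. Since $d=(v-v^S)t/D$, we also have
$$\|P-A_0\|^2-(v^At)^2=d^2+2dr\cos\phi+r^2-(v^At)^2=(t/D)^2q(v)=0 .$$
So $(P,t)$ satisfies both conditions in (2) with equality, and $v^{T\star}\le r/t=\overline v^{T\star}$.

Next, $d\le r+\|P-A_0\|=r+v^At$. Equality requires $P$ to lie on the segment $T_0A_0$, which forces $\phi=\pi$. Therefore
$$(d-\delta)r=d\,v^St+\delta(d-r)\le(d\,v^S+\delta v^A)t,$$
with strict inequality if $\phi\neq\pi$. For $d>\delta$, division by $(d-\delta)t$ gives the last inequality in (6) and its strictness. For $d\le\delta$ both are trivial.

Finally, if $\phi=0$, then $v^At=\|P-A_0\|=d+r$. Both inequalities in (7) are then equalities, so $v=\underline v^T$. A target with this speed and heading $e$ has $f(t)=g(t)=0$, which is a tie. ∎

This completes the proof of the main results of [1]. The following extension is not needed for them.

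**Corollary 1 (Maneuvering Target).** *Under Assumptions 1 and 2, let the target use any measurable velocity $w_t$ with $\|w_t\|=v^T$, and let the team respond to $w_t$ without delay. The team can force capture if $v^T<v^{T\star}$, and capture or a tie if $v^T=v^{T\star}$. If $v^T>v^{T\star}$, the target can escape.*

*Proof of Corollary 1.* The last claim is in Theorem 1, so let $v^T\le v^{T\star}$. For $i\in\{S,A\}$, let $t^i(w)$ and $u^i(w)$ be the time and velocity that Section III assigns to agent $i$ against a constant velocity $w$. These are always computed from the *initial* positions, so
$$T_0-A_0+t^A(w)\big(w-u^A(w)\big)=0,\qquad \big\|T_0-S_0+t^S(w)\big(w-u^S(w)\big)\big\|=R. \tag{8}$$
They are continuous in $w$, because $f$ and $g$ are continuous in $w$ and change sign at their unique zeros.

Let agent $i$ use the velocity $u^i(w_t)$, and put $\Lambda^i_t=\int_0^t \mathrm ds/t^i(w_s)$. Dividing the relations in (8) by $t^A(w)$ and $t^S(w)$ and integrating gives
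$$T_t-A_t=(1-\Lambda^A_t)(T_0-A_0),\qquad \big\|T_t-S_t-(1-\Lambda^S_t)(T_0-S_0)\big\|\le\Lambda^S_tR .$$
Since $t^A(w)$ is bounded, $\Lambda^A_t$ reaches $1$ at a finite time $t_f$, and the attacker meets the target then. The second relation gives $d^{ST}_t\le R-(1-\Lambda_t^S)\delta$ whenever $\Lambda^S_t\le1$.

By Theorem 1, $t^A(w)\le t^S(w)$ for every $w$. Hence $\Lambda^S_t\le\Lambda^A_t<1$ for $t<t_f$, and the target stays within range until $t_f$. If $v^T<v^{T\star}$, then $t^A(w)<t^S(w)$ for every $w$, so $\Lambda^S_{t_f}<1$ and the outcome is capture. ∎

## V. Numerical Evaluation

Both examples have $S_0=(0,0)$, $R=2$ and $v^A=1$.

### A. The Example of Surve et al.

Take $T_0=(1.5,0.5)$, $A_0=(3,3)$ and $v^S=0.3$, as in [1, Section V-D]. Then $\underline v^T\approx0.3879$ and $\overline v^T\approx0.5181$. The roots of (5) are approximately $0.1765$ and $0.4896$, which are the values reported there.

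Any safe pair gives an upper bound on the critical speed. For instance, $P=(2.7,0.5)$ and $t=2.48$ form a safe pair, because $\|P-S_0\|^2=7.54>2.744^2$ and $\|P-A_0\|>2.5$. Thus $v^{T\star}\le1.2/2.48<0.484$, which improves on $\overline v^{T\star}$.

### B. An Exactly Solvable Example

Take $T_0=(1,0)$, $A_0=(4,0)$ and $v^S=0.2$. Then $\delta=1$, $d=3$ and $\phi=\pi$. This gives $\underline v^T=0.4$ and $\overline v^{T\star}=\overline v^T=0.8$.

For a safe pair with $r=\|P-T_0\|$,
$$4r^2=3\|P-S_0\|^2+\|P-A_0\|^2-12\ge2.4\,t+1.12\,t^2 .$$
This yields $r\ge0.6\,t$ when $t\le7.5$. When $t\ge7.5$, (7) yields $r\ge t-3\ge0.6\,t$. The safe pair $P=(-3.5,0)$, $t=7.5$ has $r/t=0.6$, so $v^{T\star}=0.6$.

With the signs printed in [1, Theorem 5], the quadratic has roots $-0.1$ and $0.4$. It would predict escape at $v^T=0.5$, where in fact every heading ends in capture.

## VI. Conclusion

For a passive target whose speed lies between those of the sensor and the attacker, escape amounts to reaching the point of some safe pair ahead of its time. Safe pairs do not depend on the target's speed, so the critical speed is the infimum (3), and the triangle inequality bounds it. We have not evaluated this infimum in closed form for general initial positions. Delayed measurements and turn-rate limits would require further arguments.

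## References

[1] P. Surve, S. D. Bopardikar, A. Von Moll, I. Weintraub, and D. W. Casbeer, "Mutual support by sensor-attacker team for a passive target," arXiv:2509.06092, 2025.

[2] R. Isaacs, *Differential Games*. Wiley, 1965.

[3] E. Garcia, D. W. Casbeer, and M. Pachter, "Escape regions of the active target defense differential game," arXiv:1504.07900, 2015.

[4] I. E. Weintraub, A. Von Moll, E. Garcia, D. Casbeer, Z. J. L. Demers, and M. Pachter, "Maximum observation of a faster non-maneuvering target by a slower observer," in *American Control Conference*, pp. 100–105, 2020.

[5] I. E. Weintraub, A. Von Moll, E. Garcia, D. W. Casbeer, and M. Pachter, "Surveillance of a faster fixed-course target," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 59, no. 4, pp. 4147–4158, 2023.

[6] J. Rubio and U. Ruiz, "Escaping two moving sensing disks: Explicit characteristics and the complete value of a two-pursuer detection game," arXiv:2611.35754, 2026.

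[7] B. N. Pshenichnyi, "Simple pursuit by several objects," *Cybernetics*, vol. 12, pp. 484–485, 1976.

[8] A. A. Chikrii, *Conflict-Controlled Processes*. Kluwer, 1997.

[9] P. Surve et al., "Heterogeneous pursuit of an active target under sensing constraints." Cited from memory; details not verified.
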